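# Likelihood ratio intervals for the incubation time distribution: a chi-square bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study likelihood ratio confidence intervals in the nonparametric incubation time model of Groeneboom (2021). The exposure times are assumed to stay away from zero; otherwise their distribution is arbitrary. The incubation time density is assumed to be bounded, continuous and positive on a bounded interval, and not to vanish too fast at its ends.

We show that the likelihood ratio statistic for a value of the distribution function, or for a finite linear combination of values, is asymptotically stochastically no larger than $\chi^2_1$. This remains true for rounded onset times, uniformly over all grids that carry the exposure times and the points of evaluation. For grid width $\tau$ the intervals have the optimal order of length, $\min\{n^{-1/3},(n\tau)^{-1/2}\}$.

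The bound is attained on coarse grids. With exact onset times it is also attained for the kernel smoothed distribution function and density, for bandwidths of at least $n^{-1/3+\eta}$. For a single value, exact onset times and an exposure distribution without atoms, the limit is the Banerjee–Wellner law.

## 1. Introduction

For each of the 88 travelers from Wuhan in Backer et al. (2020), one has the length $E_i$ of the stay and the time $S_i$ of symptom onset, counted from arrival. In the model of Groeneboom (2021), $S_i=V_i+W_i$. Given $E_i$, the infection time $V_i$ is uniform on $[0,E_i]$. The incubation time $W_i$ is independent of $(E_i,V_i)$ and has distribution function $G_0$. The nonparametric maximum likelihood estimator (MLE) maximizes

$$\ell_n(H)=\sum_{i=1}^n\log\{H(S_i)-H(S_i-E_i)\}\tag{1}$$

over all distribution functions $H$.

Suppose we want a confidence interval for $G_0(t)$, or for a quantile on which a quarantine period is to be based. Three routes are available.

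1. We can regard the grid of days as fixed. The MLE then has rate $\sqrt n$, and Wald intervals apply (Groeneboom, 2024b). This approximation breaks down as the grid gets finer. For current status data, Tang, Banerjee and Kosorok (2012) showed that the limit law changes at grid width $n^{-1/3}$.

2. We can regard time as continuous. If the exposure times stay away from zero and have a smooth density, the MLE has rate $n^{1/3}$ and Chernoff's limit distribution (Groeneboom, 2024a). Using this, or a smoothed bootstrap, requires a bandwidth. Moreover, the Wuhan exposure times are integers. Already for a constant exposure time, Groeneboom and Jongbloed (2025) found that terms which are negligible in the smooth case cannot be discarded.

3. We can invert the likelihood ratio test, which has no tuning parameter. For current status data its null limit is a universal law $\mathbb D$ (Banerjee and Wellner, 2001); see Banerjee (2007) and Groeneboom and Jongbloed (2015) for other monotone problems. These results use the explicit convex minorant form of the MLE. No such form exists for (1), where one term couples the values of $H$ at two points. For interval censoring with this kind of coupling, Sen and Banerjee (2007) replaced the likelihood by a pseudo-likelihood.

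We take the third route, with the full likelihood. Our main result is that, for exposure times bounded away from zero and a regular incubation density, the ordinary threshold $3.84$ gives asymptotic coverage of at least 95%. One does not have to decide whether the data are discrete or continuous, or whether the exposure distribution has a density. We also identify the limit law of the statistic. In addition we obtain an asymptotic pivot for the kernel smoothed density, a problem raised at the end of Section 4 of Groeneboom (2021). Exposure times that come arbitrarily close to zero, as in the simulation of that paper, are covered only after the modification described in Section 6.

The chi-square bound rests on two facts. First, in a Gaussian problem with an arbitrary convex constraint, the bound follows from median unbiasedness of the estimator, by the isoperimetric inequality. Some condition is needed here: the unconditional statement is the Burrus conjecture, disproved by Batlle et al. (2023). Median unbiasedness is also the basis of the sample splitting intervals of Kuchibhotla, Balakrishnan and Wasserman (2024).

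Second, the local limit of our problem has a reflection symmetry, which makes it median unbiased. This limit is a countable system of convex minorants, coupled through the atoms of the exposure distribution. Finite self-induced systems of a similar kind occur for competing risks in Groeneboom, Maathuis and Wellner (2008). Most of the work, which is in the Appendix, goes into deriving the limit without any smoothness of the exposure distribution.

## 2. The likelihood ratio statistic and the Fenchel conditions

We treat exact and rounded onset times together. Put $\mathbb T_0=\mathbb R$ and $\mathbb T_\tau=\tau\mathbb Z$ for $\tau>0$. On $\mathbb T_\tau$, $ds$ denotes Lebesgue measure or $\tau$ times counting measure. We write $[x]_\tau$ for the largest point of $\mathbb T_\tau$ not exceeding $x$. At resolution $\tau$, the exposure times lie in $\mathbb T_\tau$ and the onset times are rounded up to $\mathbb T_\tau$.

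Our conditions are as follows.

**(C1)** $G_0(0)=0$ and $G_0(M)=1$. On $(0,M)$, $G_0$ has a continuous positive density with $c\,G_0(1-G_0)\le g_0\le C$, for some constants $c,C>0$.

**(C2)** The exposure distribution $F_E$ is concentrated on $[\varepsilon,\infty)$ for some $\varepsilon>0$.

Condition (C1) holds for truncated log-normal distributions, and for truncated Weibull and gamma distributions with shape at least one. To obtain uniform statements, we let the model depend on $n$.

**(C3)** The resolution $\tau_n\ge0$ tends to zero. The exposure distribution $F_n$ is concentrated on $\mathbb T_{\tau_n}\cap[\varepsilon,\infty)$, and $\sup|F_n-F_E|\to0$. The incubation distribution $G_{0n}$ satisfies (C1) on an interval $(0,M_{0n})$, with constants not depending on $n$. Finally, $M_{0n}\to M$ and $g_{0n}\to g_0$ locally uniformly on $(0,M)$.

The basic example is $\tau_n=0$, $F_n=F_E$, $G_{0n}=G_0$. Another is a fixed distribution of integer exposure times, with $\tau_n=1/k_n$ for integers $k_n\to\infty$.

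Let $G_n=G_{0n}$ if $\tau_n=0$, and $G_n(s)=\tau_n^{-1}\int_{s-\tau_n}^sG_{0n}(y)\,dy$ otherwise. As in Groeneboom (2024b), $G_n$ is the target of estimation. Its support is $[0,M_n]$, where $M_n=M_{0n}+\tau_n$.

An observation is an interval $I=(L,S]$, with $L=S-E$. We write $H(I)=H(S)-H(L)$ for any function $H$. The law of $I$ is

$$P(dI)=G_n(I)\,\mu(dI),\qquad \mu(dI)=ds\,\nu_n(de),\qquad \nu_n(de)=e^{-1}F_n(de).\tag{2}$$

So (1) is the log likelihood at every resolution. The empirical measure is denoted by $\mathbb P_n$.

For a linear functional $T$, put

$$\Gamma_n^+=\sup\ell_n-\sup_{T(H)\le T(G_n)}\ell_n(H),\qquad \Gamma_n^-=\sup\ell_n-\sup_{T(H)\ge T(G_n)}\ell_n(H).$$

At most one of these is positive. The signed root is $Z_n=(2\Gamma_n^+)^{1/2}-(2\Gamma_n^-)^{1/2}$. By concavity, the interval

$$\mathcal I_n(z)=\Big\{y:\ 2\sup\ell_n-2\sup_{T(H)=y}\ell_n(H)\le z^2\Big\}\tag{3}$$

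contains $T(G_n)$ exactly when $|Z_n|\le z$.

We remove the constraint by a Lagrange multiplier. For a scale $\delta>0$, let

$$Q_n(\lambda)=\sup_H\big[\ell_n(H)+\lambda\{T(H)-T(G_n)\}/\delta\big].$$

Lagrange duality gives

$$\Gamma_n^+=Q_n(0)-\inf_{\lambda\le0}Q_n(\lambda),\qquad \Gamma_n^-=Q_n(0)-\inf_{\lambda\ge0}Q_n(\lambda).\tag{4}$$

If $\hat G_\lambda$ attains the supremum, then $U_n(\lambda)=\{T(\hat G_\lambda)-T(G_n)\}/\delta$ is a subgradient of the convex function $Q_n$. Hence $U_n$ is nondecreasing, and

$$\Gamma_n^+=\int_{-\infty}^0U_n(\lambda)^+\,d\lambda,\qquad \Gamma_n^-=\int_0^\infty U_n(\lambda)^-\,d\lambda.\tag{5}$$

We are thus led to the *tilted MLE* $\hat G$. It maximizes $\ell_n(H)+\delta^{-1}\int H\,d\rho$, where $\rho$ is a finitely supported signed measure on $\mathbb T_{\tau_n}\cap(0,M_n)$. The criterion involves finitely many values of $H$. We can therefore take $\hat G$ to have finitely many atoms, all in $\mathbb T_{\tau_n}$. We can also take it to equal $0$ at points $\le0$ and $1$ at points $\ge M_n$ of $\mathbb T_{\tau_n}$, since this does not lower the criterion.

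Define

$$J(x)=\delta\sum_{i=1}^n\frac{1_{I_i}(x)}{\hat G(I_i)}+\rho[x,\infty),\qquad \Lambda=\max J-J.$$

Mixing $\hat G$ with a point mass gives the Fenchel conditions: $\Lambda\ge0$, and $\Lambda=0$ at the atoms of $\hat G$. For $x<y$ in $\mathbb T_{\tau_n}$ and $A=[x,y)$,

$$\Lambda(y)-\Lambda(x)=n\delta\,\mathbb P_n\frac{1_A(S)-1_A(L)}{\hat G(I)}+\rho(A).\tag{6}$$

## 3. The Gaussian model

Let $Y$ be standard normal in $\mathbb R^d$, let $\mathcal C$ be a closed convex set containing the origin, and let $T$ be linear. Denote the projection of $y$ on $\mathcal C$ by $\hat y$. The analogue of $\Gamma_n^+$ is given by

$$2\Gamma^+(y)=\operatorname{dist}(y,\mathcal C\cap\{T\le0\})^2-\operatorname{dist}(y,\mathcal C)^2.$$

We write $\Phi$ for the standard normal distribution function.

**Lemma 1.** *If $\Pr\{T(\hat Y)\le0\}\ge1/2$, then $\Pr\{2\Gamma^+(Y)>z^2\}\le1-\Phi(z)$ for all $z\ge0$.*

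*Proof.* Let $A=\{x:T(\hat x)\le0\}$ and $x\in A$. The projection satisfies $\langle x-\hat x,\hat y-\hat x\rangle\le0$. Therefore

$$\begin{aligned}2\Gamma^+(y)&\le|y-\hat x|^2-|y-\hat y|^2=2\langle y-\hat x,\hat y-\hat x\rangle-|\hat y-\hat x|^2\\&\le2\langle y-x,\hat y-\hat x\rangle-|\hat y-\hat x|^2\le|y-x|^2.\end{aligned}$$

So $2\Gamma^+(y)\le\operatorname{dist}(y,A)^2$. The Gaussian isoperimetric inequality (Borell, 1975) states that $\Pr\{\operatorname{dist}(Y,A)>z\}\le1-\Phi(z)$ whenever $\Pr(Y\in A)\ge1/2$. ∎

The hypothesis holds, for both $T$ and $-T$, if some orthogonal map preserves $\mathcal C$ and changes the sign of $T$.

## 4. The continuous and the discretized model

Let

$$T(H)=\sum_{j=1}^d\alpha_jH(t_j),\tag{7}$$

with fixed nonzero coefficients and fixed distinct points $t_j\in(0,M)$, which belong to $\mathbb T_{\tau_n}$ for all $n$. Besides single values, this includes differences between the probabilities of two periods. Such differences are relevant to the question in Groeneboom (2021) whether the dip between two modes of the MLE is real.

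**Theorem 1.** *Assume (C1)–(C3), and let $T$ be given by (7). For every $z>0$,*

$$\limsup_{n\to\infty}\Pr(Z_n\ge z)\le1-\Phi(z),\qquad \limsup_{n\to\infty}\Pr(Z_n\le-z)\le1-\Phi(z).$$

*In particular, $\mathcal I_n(z)$ has asymptotic coverage at least $2\Phi(z)-1$.*

The next theorem describes the limits. The law $\mathbb D$ can be characterized as the null limit of the likelihood ratio statistic in the current status model. Banerjee and Wellner (2001) proved that this limit exists and is the same whenever the event and inspection times have continuous positive densities near the point of interest.

**Theorem 2.** *Under the conditions of Theorem 1, suppose $n^{1/3}\tau_n\to\zeta\in[0,\infty]$. Then $Z_n$ converges in distribution to a symmetric variable $Z$, whose law depends only on $G_0$, $F_E$, $T$ and $\zeta$.*

*(i) If $\zeta=\infty$, then $Z$ is standard normal.*

*(ii) If $\zeta=0$, $T(H)=H(t)$, and $F_E$ has no atom in $(0,\max\{t,M-t\})$, then $Z^2$ has law $\mathbb D$.*

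By (i), the bound in Theorem 1 cannot be improved. Part (ii) allows singular continuous exposure distributions. Together the theorems show that $\mathbb D$ is stochastically no larger than $\chi^2_1$. This is visible in simulated quantiles, but we know of no earlier proof.

From now on we use the horizontal and vertical scales

$$b_n=\max\{\tau_n,n^{-1/3}\},\qquad \delta_n=(nb_n)^{-1/2}=\min\{n^{-1/3},(n\tau_n)^{-1/2}\}.\tag{8}$$

**Theorem 3.** *Under the conditions of Theorem 1, $\mathcal I_n(z)$ has length $O_p(\delta_n)$. Conversely, suppose some intervals have asymptotic coverage above $1/2$ for every sequence $G_{0n}$ allowed by (C3). Then their length under $G_{0n}=G_0$ is not $o_p(\delta_n)$.*

**Corollary.** *Fix $G_0$, $F_E$ and $T$ satisfying (C1), (C2) and (7). Let $\tau$ range over all resolutions, including $0$, for which $\mathbb T_\tau$ carries $F_E$ and the $t_j$. Then*

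$$\liminf_{n\to\infty}\ \inf_\tau\ \Pr{}_\tau(|Z_n|\le z)\ge2\Phi(z)-1.$$

*Proof.* Each positive resolution is of the form $t_1/k$ with $k$ an integer. So any sequence of resolutions has a subsequence that either tends to zero or is a positive constant. In the first case use Theorem 1. In the second the parameter is finite-dimensional, the true value is an interior point, and the information matrix is nonsingular by (13) below. Wilks' classical theorem then applies. ∎

For exact onset times we also get confidence sets for quantiles. The set of $t$ for which the interval for $G_0(t)$ contains $p\in(0,1)$ covers $G_0^{-1}(p)$ with asymptotic probability at least $2\Phi(z)-1$.

## 5. The density and other smooth functionals

Now let onset times be exact, and let $T_n(H)=\int Hf_n\,ds$. Here $f_n$ is right-continuous, vanishes outside $[0,M]$, and has total variation $\operatorname{TV}(f_n)\in(0,\infty)$.

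**Theorem 4.** *Let $G_0$ and $F_E$ be fixed and satisfy (C1) and (C2), and let $\tau_n=0$. Suppose that, for some $\eta>0$ and all large $n$,*

$$\int f_n^2\,G_0(1-G_0)\,ds\ge n^{-1/3+\eta}\operatorname{TV}(f_n)^2.\tag{9}$$

*Then the signed root $Z_n$ for $T_n$ converges in distribution to a standard normal variable.*

Let $K$ be the triweight kernel and $K_h=h^{-1}K(\cdot/h)$, and fix $t\in(0,M)$. The smoothed distribution function corresponds to $f_n=K_h(t-\cdot)$. The smoothed density $\int K_h(t-y)\,dH(y)$ corresponds to $f_n=K_h'(t-\cdot)$. In both cases (9) holds if $h\to0$ and $h\ge n^{-1/3+2\eta}$. This includes the bandwidths $n^{-1/5}$ and $n^{-1/7}$ of Groeneboom (2021).

The resulting intervals are for the smoothed functionals, so smoothing bias remains a separate issue. The proof follows the smooth functional approach of Geskus and Groeneboom (1997). For likelihood ratio theory at rate $\sqrt n$, see Murphy and van der Vaart (1997).

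## 6. Concluding remarks

Under (C1) and (C2), one threshold serves for values, quantiles and smooth functionals of the incubation time distribution. For values it also serves across resolutions. The price is some conservatism: the 95% quantile of $\mathbb D$ is about $2.3$, against $3.84$.

The results are asymptotic, and we claim nothing about coverage at $n=88$. When atoms couple different points, we describe the limit law but do not prove that it differs from $\mathbb D$.

Exposure times near zero can be lengthened. If $0<E<\varepsilon$, let $k=\lceil\varepsilon/E\rceil$, draw $N$ uniformly from $\{0,\dots,k-1\}$, and replace $(E,S)$ by $(kE,S+NE)$. Since $V+NE$ is uniform on $[0,kE]$, the new data follow the model and satisfy (C2). With exact onset times this gives valid intervals for every exposure distribution. It discards information, however, and the optimality in Theorem 3 then refers only to the modified data. The statistic for the unmodified data is not treated here.

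## 7. Appendix

### 7.1 Notation and two inequalities

Throughout, $n$ is large, and $c,C$ denote positive constants that may change from line to line. We write $G,g,\nu,\mathbb T,b,\delta$ for $G_n,G_n',\nu_n,\mathbb T_{\tau_n},b_n,\delta_n$. Put $w=G(1-G)$. Averaging preserves the inequalities $cw\le g\le C$, and $G\to G_0$ uniformly. We may assume $\varepsilon<M$.

Extend $\nu$ to a symmetric measure on $\{|e|\ge\varepsilon\}$. Its total mass stays in $[c,C]$, and $\mu\{I:G(I)>0\}\le C$.

There is a $c_0>0$ such that $G$ increases by at least $c_0$ on each subinterval of $[0,M_n]$ of length $\varepsilon/2$. For $0<s<M_n$ and $e\ge\varepsilon$, it follows that $G(s)-G(s-e)\ge c_0G(s)$ and $G(s+e)-G(s)\ge c_0\{1-G(s)\}$. Define

$$m(s)=\int\frac{\nu(de)}{|G(s+e)-G(s)|},\qquad p(s,e)=\frac1{m(s)\max\{c_0,|G(s+e)-G(s)|\}},$$

with $1/m=0$ outside $(0,M_n)$, and let

$$\Pi\phi(s)=\int\phi(s+e)\,p(s,e)\,\nu(de).$$

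The maximum with $c_0$ has no effect on $\Pi\phi$ if $\phi$ vanishes outside $(0,M_n)$.

On $(0,M_n)$, the function $mw$ is Lipschitz and lies in $[c,C]$. To see the Lipschitz property, note that $w(s)/\{G(s)-G(s-e)\}$ equals $1-G(s)$ for $s<\varepsilon$, and has denominator at least $c_0$ for $s>\varepsilon/2$. The other side is similar. Thus $p\le Cw$, and $p$ is Lipschitz in $s\in\mathbb R$, uniformly in $e$ and $n$.

For numbers $a_-<a<a_+$ we have

$$\frac{a(1-a)-a_+(1-a_+)}{a_+-a}+\frac{a(1-a)-a_-(1-a_-)}{a-a_-}=a_+-a_-.\tag{10}$$

Hence $m(w-\Pi w)\ge c$ on $(0,M_n)$. So, for some $q<1$,

$$\Pi w\le qw,\qquad \Pi^j1\le Cq^jw\quad(j\ge1).\tag{11}$$

A subscript $0$ denotes the same objects built from $G_0$ and $F_E$.

We use two standard results from van der Vaart and Wellner (1996). For an interval $A$, let $D_S(A)$ be the supremum of $|(\mathbb P_n-P)(S\in A',L\in B)|$ over intervals $A'\subset A$ and $B$. Define $D_L(A)$ by interchanging $S$ and $L$. Their Theorem 2.14.1 and Rosenthal's inequality give, for the $L_k$ norms,

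$$\|D_S(A)\|_k\le C_k\big\{\sqrt{P(S\in A)/n}+1/n\big\},\tag{12}$$

and likewise for $D_L$. Here $P(S\in A)\le C\int_AG\,ds$ and $P(L\in A)\le C\int_A(1-G)\,ds$.

The second result is their Lemma 3.4.2, in the following form.

**(MI)** Suppose a class of functions is bounded by $B$, has $L_2(P)$ norms at most $r$, and can be covered by $\exp(C/x)$ brackets of size $x$ for all $x\le r$. Then $\mathbb E\sup_f\sqrt n\,|(\mathbb P_n-P)f|\le C'\{\sqrt r+B/(r\sqrt n)\}$.

By their Theorem 2.7.5, the bracketing condition holds for Lipschitz functions of $(H(L),H(S))$, with $H$ ranging over distribution functions.

### 7.2 A moment bound for the tilted MLE

**Lemma 2.** *Suppose $|\rho|(A)\le C$ for every interval $A$ of length $b$, and put $u=\hat G-G$ on $\mathbb T$. There are events $\Omega_n$, with probability tending to one, on which $\sup|u|=o(1)$, and such that for all $k\ge1$*

$$\sup_{t\in\mathbb T}\|u(t)1_{\Omega_n}\|_k\le C_k\delta.$$

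*Moreover, $\|u(s_n)1_{\Omega_n}\|_k=o(\delta)$ whenever $w(s_n)\to0$.*

*Proof.* **Consistency.** Put $r_H(I)=2H(I)/\{H(I)+G(I)\}$. Comparing $\hat G$ with $(\hat G+G)/2$ gives

$$\mathbb P_nr_{\hat G}-1\ge\mathbb P_n\log r_{\hat G}\ge-C/(nb\delta)=-C\delta.$$

We have $P\{G(I)<x\}\le Cx$, and off this set $r_H$ is Lipschitz in $H(I)$. So (MI) shows that $\sup_H|(\mathbb P_n-P)r_H|\to0$ in probability. Consequently,

$$\tfrac14\int u(I)^2\,d\mu\le\int\frac{u(I)^2}{2\{\hat G(I)+G(I)\}}\,d\mu=1-Pr_{\hat G}=o_p(1).$$

Since $u$ vanishes outside $(0,M_n)$, telescoping with steps $e\ge\varepsilon$ yields

$$\int u^2\,ds\le C\int u(I)^2\,d\mu.\tag{13}$$

Monotonicity now gives $\sup|u|=o_p(1)$. Choose $\eta_n\to0$ slowly, with $\eta_n\ge\delta$, and let

$$\Omega_n=\{\sup|u|\le\eta_n,\ D_S(\mathbb R)\le n^{-2/5}\}.$$

We work on this event. All $o(1)$ terms below are deterministic and uniform in $t$.

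**A touching point.** Write $\langle x\rangle=\min\{|x|,1\}$. Take $\beta>0$ so small that $s\mapsto G(s)\pm\beta w(s)\langle s-t\rangle$ is nondecreasing for every $t$. This is possible because $w\le Cg$. For $t\in\mathbb R$ put

$$N_t=\delta^{-1}\sup_{s\in\mathbb T}\{u(s)-\beta w(s)\langle s-t\rangle\}\ge0.$$

If $N_t>0$, the supremum is attained at an atom $x$ of $\hat G$. Fix $\sigma\in(0,1]$. Either $N_t\le2\sigma$, or $u(x)>2\sigma\delta$. In the second case put

$$a=\hat G(x)-\sigma\delta\in(G(x),1),\qquad A=[x,x+\sigma\delta]\cap\mathbb T.$$

The measure of $A$ lies between $\sigma b$ and $2b$.

For $s\in A$ and $|e|\ge\varepsilon$, let $\Delta(s,e)=\operatorname{sgn}(e)\{\hat G(s+e)-a\}$. By the definition of $c_0$ and consistency,

$$ca\le\Delta\le a\quad(e<0),\qquad c(1-a)\le\Delta\le1-a\quad(e>0),\tag{14}$$

and $\Delta\ge c$ if $s+e\in(0,M_n)$.

Since $\Lambda(x)=0$, the right side of (6) is nonnegative for the window $A$. It can only increase if we replace $\hat G$ by $a$ on $A$. The weights then become $1/\Delta$, which are monotone functions of the other endpoint. By (14), replacing $\mathbb P_n$ by $P$ costs at most $CD_S(A)/a+CD_L(A)/(1-a)$. Finally, $\int\operatorname{sgn}(e)\,\nu(de)=0$. We obtain

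$$0\le\int_A\int\frac{u(s+e)-\{a-G(s)\}}{\Delta(s,e)}\,\nu(de)\,ds+C\Big\{\frac{D_S(A)}a+\frac{D_L(A)}{1-a}+\frac1{n\delta}\Big\}.\tag{15}$$

Choose $s\in A$ at which the inner integral is at least its average. Put $\hat m=\int\nu(de)/\Delta(s,e)$, which is of order $1/\{a(1-a)\}$. Put $\hat p(e)=1_{(0,M_n)}(s+e)/\{\hat m\Delta(s,e)\}$. Since $a-G(s)\ge u(x)-C\sigma\delta$, we get

$$u(x)\le\int u(s+e)\hat p(e)\,\nu(de)+C\sigma\delta+\frac C{\sigma b}\{(1-a)D_S(A)+aD_L(A)\}+\frac{C\delta}\sigma a(1-a).\tag{16}$$

**The integral in (16).** We have $\hat p\le Ca(1-a)$ and $a(1-a)\le w(x)+u(x)$. Also $\beta w(x)\langle x-t\rangle\le\eta_n$. Therefore either $w(x)\le\sqrt{\eta_n}$, and then $\hat p=o(1)$, or $|x-t|=o(1)$ and $\Delta(s,e)/|G(s+e)-G(s)|\to1$ uniformly in $e$. In both cases,

$$\hat p(e)\le p(t,e)+o(1),\qquad w(x)\le w(t)+o(1).$$

Apply (10) with $a_\pm=\hat G(s\pm e)$, and use $|w-\hat G(1-\hat G)|\le\eta_n$. This gives

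$$\int w(s+e)\hat p(e)\,\nu(de)\le q_1a(1-a),$$

with $q_1<1$ not depending on $\beta$ or $\sigma$. By definition, $u(s+e)\le\delta N_{t+e}+\beta w(s+e)\langle s-t\rangle$. So the integral in (16) is at most

$$\delta\int N_{t+e}\{p(t,e)+o(1)\}\,\nu(de)+q_1\beta w(x)\langle x-t\rangle+\beta u(x)+\sigma\delta.$$

**The noise in (16).** We have $1-a\le1-G(x)$ and $a\le G(x)+u(x)$. The part containing $u(x)$ contributes $o(1)u(x)$, because $n^{-2/5}/b\to0$. Define

$$Y_t=\sup_{0\le y\le M_n}\frac{\{1-G(y)\}D_S([y,y+b])+G(y)D_L([y,y+b])}{b\delta\,\{w(y)+b\}^{1/2}\,(1+\langle y-t\rangle/b)^{1/4}}.$$

Split the range of $y$ into cells of length $b$, apply (12) on each cell, and sum the $k$th moments for $k>4$. This shows that $\sup_t\|Y_t\|_k\le C_k$.

With $\xi=\langle x-t\rangle/b\le1/b$, we have

$$\{w(x)+b\}^{1/2}(1+\xi)^{1/4}\le C\{w(x)+b\}^{1/4}\{1+w(x)\xi\}^{1/4}.$$

By Young's inequality and $\delta\le b$, the last two terms of (16) are together at most

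$$o(1)u(x)+\beta^2w(x)\langle x-t\rangle+C_\sigma\delta(1+Y_t)^2\{w(t)+o(1)\}^{1/4}.$$

**Conclusion.** Take $\beta$ so small that $q_1+\beta\le1-2\beta$ and $q<1-2\beta$. Collecting the bounds,

$$(1-2\beta)N_t\le\int N_{t+e}\{p(t,e)+o(1)\}\,\nu(de)+C\sigma+C_\sigma(1+Y_t)^2\{w(t)+o(1)\}^{1/4}.$$

Take $L_k$ norms on $\Omega_n$; they are finite because $N_t\le1/\delta$. Iterating with (11) and $\sigma=1$ gives $\sup_t\|N_t1_{\Omega_n}\|_k\le C_k$. Substituting this back, the norm at $t=s_n$ has $\limsup$ at most $C\sigma$ if $w(s_n)\to0$, and $\sigma$ is arbitrary. Since $u(t)\le\delta N_t$, this proves the bounds for $u^+$.

For $u^-$ use the mirror image of the argument. The supremum of $-u-\beta w\langle\cdot-t\rangle$ is reached immediately before an atom, and $A$ is taken to the left of that atom. ∎

### 7.3 The limit equations

Suppose $n^{1/3}\tau_n\to\zeta$. Then

$$\kappa_n=\tau_n/b_n\to\kappa=\min\{\zeta,1\},\qquad b_n/\delta_n\to\gamma=\max\{\zeta,1\}^{3/2}.$$

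Let $\mathcal A$ be the countable group generated by the atoms of $F_E$. An *orbit* is a set $(t+\mathcal A)\cap(0,M)$. Let $\mathcal O$ be a finite union of orbits. Write $\Pi_0=\Pi_a+\Pi_c$, according to the atomic and continuous parts of $\nu_0$. For distinct $t,t'\in\mathcal O$, define

$$\Sigma_{tt}=m_0(t),\qquad \Sigma_{tt'}=-\frac{\nu_0\{t'-t\}}{|G_0(t')-G_0(t)|}.$$

A finite principal submatrix of $\Sigma$ is symmetric and has nonpositive off-diagonal entries. By (11) it maps the positive vector $w_0$ to a positive vector. It is therefore positive definite.

Let $(B_t)_{t\in\mathcal O}$ be two-sided Brownian motions with covariance matrix $\Sigma$. For $\kappa>0$, let $B_t^\kappa$ be the linear interpolation of $B_t$ on $\kappa\mathbb Z$, and let $\upsilon_\kappa$ be the uniform distribution on $[0,\kappa)$. For $\kappa=0$, let $B_t^0=B_t$ and let $\upsilon_0$ be the point mass at zero. Put $\alpha_t=\alpha_j$ if $t=t_j$, and $\alpha_t=0$ otherwise.

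A *solution* with multiplier $\lambda$ and field $(f_t)$ is a family of random functions $(v_t,\Lambda_t)_{t\in\mathcal O}$ with the three properties below. It is defined on some probability space carrying $B$, and we set $v_t=0$ for $t\notin(0,M)$.

**(a)** For every $t\in\mathcal O$,

$$d\Lambda_t=dB_t^\kappa-m_0(t)\{v_t-\Pi_av(t)-f_t\}\,dx+\lambda\alpha_t\,\upsilon_\kappa(dx).$$

**(b)** If $\kappa>0$, then $v_t$ and $f_t$ are constant on the cells $[i\kappa,(i+1)\kappa)$. If $\gamma<\infty$, then $X_t(x)=\gamma g_0(t)[x]_\kappa+v_t(x)$ is nondecreasing, and the lower semicontinuous version of $\Lambda_t$ is nonnegative and vanishes on the support of $dX_t$. If $\gamma=\infty$, then $\Lambda_t=0$.

**(c)** $\|v_t(x)\|_8\le C$ and $\|f_t(x)\|_8\le Cw_0(t)$ for all $t$ and almost all $x$.

For $r\ge1$, put $\omega(x)=\exp(-|x|/r)$ and $|\phi|_r^2=\mathbb E\int\phi^2\omega\,dx$.

**Lemma 3.** *Let $v$ and $v'$ be solutions with the same $B$ and $\lambda$, and with fields $f$ and $0$. Then*

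$$|v_t-v_t'|_r\le\sum_{j\ge0}\Pi_a^j\big(|f_\cdot|_r+Cr^{-1/2}\big)(t),$$

*where $C$ depends only on the model, on $\lambda$ and on the constants in (c). In particular, $v=v'$ if $f=0$.*

*Proof.* We first show that

$$\sup_{t,x}\|\Lambda_t(x)/m_0(t)\|_2\le C.\tag{17}$$

We may assume $\gamma<\infty$. Since $\Lambda_t$ is linear between grid points, it suffices to treat $x\in\mathbb T_\kappa$, and by translation we may take $x=0$. Put

$$Y(x)=\frac{\Lambda_t(x)-\Lambda_t(0)}{m_0(t)}+\int_0^x\{X_t+\gamma g_0(t)\kappa/2\}\,dy.$$

By (c), $X_t$ is unbounded in both directions. Let $x_-\le0\le x_+$ be the nearest points of the support of $dX_t$. The integral in $Y$ is linear on $[x_-,x_+]$, so it is nonpositive at one of the two endpoints. There $\Lambda_t=0$. Hence $\Lambda_t(0)/m_0(t)\le-\inf Y$.

Write $\phi=\Pi_av(t)+f_t$. By (a) and the inequality $\int_0^x([y]_\kappa+\kappa/2)\,dy\ge x^2/2$,

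$$\begin{aligned}Y(x)&\ge\tfrac12g_0(t)x^2-\frac{|B_t^\kappa(x)|}{m_0(t)}-\Big|\int_0^x\phi\Big|-C\\&\ge cw_0(t)x^2-R_1\sqrt{w_0(t)}\,(1+|x|)-R_2w_0(t)(1+|x|)^{3/2}-C.\end{aligned}$$

Here $R_1$ and $R_2$ have bounded eighth moments. For $R_2$ this follows from $\|\phi(x)\|_8\le Cw_0(t)$, by summing over dyadic ranges of $x$. Thus $-\inf Y\le C(1+R_1^2+R_2^4)$, which proves (17).

Now put $y=v_t-v_t'$, $D=(\Lambda_t-\Lambda_t')/m_0(t)$ and $\psi=\Pi_a(v-v')(t)+f_t$. By (a), $D$ is absolutely continuous with derivative $\psi-y$. If $\gamma=\infty$, then $y=\psi$. Otherwise (b) gives $\int\omega D\,d(X_t-X_t')\le0$, and integration by parts yields

$$\int\omega\,y(y-\psi)\,dx\le r^{-1}\int\omega|D||y|\,dx.$$

By (17), $|D|_r\le C\sqrt r$. So in both cases $|y|_r\le|\psi|_r+Cr^{-1/2}$. Iterating with (11) gives the inequality of the lemma. If $f=0$, the right side tends to zero as $r\to\infty$, while the left side increases with $r$. ∎

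The next lemma is used both for the MLE and for Gaussian approximations. For a solution on a set $\mathcal O$ containing all $t_j$, and for $\lambda\ne0$, define

$$U(\lambda)=\sum_j\alpha_jv_{t_j}(0\pm).$$

Here we take the left limit if $\kappa=0$ and $\lambda\alpha_j<0$, and the right limit otherwise.

**Lemma 4.** *Let $\kappa_n\to\kappa$, and let $(v_{n,t},f_{n,t},\Lambda_{n,t})$ satisfy the following.*

- *The functions $v_{n,t}$ and $f_{n,t}$ are constant on the cells of mesh $\kappa_n$, if $\kappa_n>0$. They satisfy (c) in the limit superior, locally uniformly in $x$, and the $v_{n,t}$ satisfy it for all $n$.*
- *Equation (a) holds with $\upsilon_{\kappa_n}$, and with $(B_t^\kappa)$ replaced by processes converging to it jointly in distribution, locally uniformly.*
- *On each compact interval, (b) holds with probability tending to one, with $\gamma g_0(t)[x]_\kappa$ replaced by deterministic functions converging to it almost everywhere.*

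*Then a subsequence converges in distribution to a solution. The convergence of $v_{n,t}$ is in $L_2(\omega)$, and the limiting field satisfies $|f_t|_r\le\limsup|f_{n,t}|_r$. Jointly with this, $\sum_j\alpha_jv_{n,t_j}(0)\to U(\lambda)$ if $\lambda\ne0$ and $\mathcal O$ contains all $t_j$.*

*Proof.* The $v_{n,t}$ are tight in $L_2$ on compacta. This follows from Helly's theorem if $\gamma<\infty$, and from finite dimensionality if $\gamma=\infty$. The eighth moments give tightness and uniform integrability in $L_2(\omega)$. The primitives of $f_{n,t}$ are tight in the locally uniform topology.

If $\gamma<\infty$, then $X_{n,t}$ increases somewhere in a long fixed interval with high probability, and $\Lambda_{n,t}$ vanishes there. So $\Lambda_{n,t}$ is tight as well, by (a).

Pass to a subsequence and an almost sure representation. Apart from the deterministic last term of (a), $\Lambda_{n,t}$ converges locally uniformly. Each point of the support of $dX_t$ is a limit of zeros of $\Lambda_{n,t}$. This gives (a) and (b). Property (c) and the bound on $|f_t|_r$ follow by lower semicontinuity.

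The last assertion is immediate if $\kappa>0$. Let $\kappa=0$ and $\lambda\alpha_j>0$. Then $\Lambda_{n,t_j}$ rises by $\lambda\alpha_j$ immediately after zero, and its other increments near zero are uniformly small. Since $\Lambda_{n,t_j}(0)\ge0$, the function $X_{n,t_j}$ is constant on some interval $[0,x_0]$, with $x_0>0$ not depending on $n$. Hence $v_{n,t_j}(0)\to v_{t_j}(0+)$. If $\lambda\alpha_j<0$, the same reasoning shows that $X_{n,t_j}$ is constant on some $[-x_0,0]$. ∎

**Gaussian approximations.** We now construct a solution with zero field. Let finite sets $\mathcal V_k$ increase to $\mathcal O$. Let $\kappa_k=\kappa$ if $\kappa>0$, and $\kappa_k=1/k$ otherwise. Consider vectors $v(i)=(v_t(i))_{t\in\mathcal V_k}$, periodic in $i$ with period $2k^2+1$. Let $\Delta B(i)$ be the increment of $(B_t)_{t\in\mathcal V_k}$ over $[i\kappa_k,(i+1)\kappa_k)$. Maximize

$$\sum_{|i|\le k^2}\Big\{v(i)^\top\Delta B(i)-\tfrac12\kappa_k\,v(i)^\top\Sigma v(i)\Big\}+\lambda\sum_t\alpha_tv_t(0)\tag{18}$$

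subject to $v_t(i)-v_t(i-1)\ge-\gamma g_0(t)\kappa_k$ for all $t$ and $i$. There is no constraint if $\gamma=\infty$.

Regard $v_t(i)$ as the value of a step function on the $i$th cell, and put $v_t=0$ off $\mathcal V_k$. The Kuhn–Tucker conditions are then (a) and (b) on $\mathcal V_k$, with mesh $\kappa_k$, zero field, and periodically repeated increments of $B$.

To check (c), fix $i_0$ and a small $\beta>0$, and put

$$N_t=\max_i\{v_t(i)-\beta w_0(t)\kappa_k|i-i_0|\}^+.$$

Suppose $N_t>0$. At a maximizing $i$ the constraint is slack, so its multiplier $\Lambda_t$ vanishes. Sum (a) over the $\lceil1/\kappa_k\rceil$ cells starting at $i$. On these cells $v_t\ge v_t(i)-C$, and there is only one cell if $\gamma>1$. Using (11), we get

$$N_t\le\Pi_aN(t)+C+\sup_{x\ge0}\big\{R_t\sqrt{w_0(t)(1+x)}-(1-q)\beta w_0(t)x\big\}\le\Pi_aN(t)+C(1+R_t^2).$$

Here $R_t$ bounds the normalized Brownian increments and has bounded moments of all orders. Iterating with (11), and arguing in the same way for $-v$, gives (c).

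By Lemma 4 a subsequence converges to a solution with zero field. By Lemma 3 its law is unique. Both statements hold jointly for all rational $\lambda$. We call this the *reference solution*. Problem (18) has two further properties.

**(P1)** At $\lambda=0$ it is a projection problem as in Section 3, for the standard normal vector with components $(\kappa_k\Sigma)^{-1/2}\Delta B(i)$. The map $v(i)\mapsto-v(-i)$ preserves the quadratic form and the constraints, and changes the sign of $\sum_t\alpha_tv_t(0)$. So Lemma 1 applies on both sides.

**(P2)** The problem splits into independent problems, one for each orbit. On an orbit containing no $t_j$, it is invariant under cyclic shifts as well as under the reflection in (P1). Hence, on such orbits, the reference solution has mean zero at almost every $x$, and it is independent between orbits.

### 7.4 Proof of Theorems 1 and 2

By passing to subsequences, we may assume $n^{1/3}\tau_n\to\zeta$. Fix $\lambda$, and let $\hat G$ be the tilted MLE for the measure $\rho$ with mass $\lambda\alpha_j$ at $t_j$. For $t\in\mathbb T$ put

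$$v_{n,t}(x)=\delta^{-1}u(t+b[x]_{\kappa_n})1_{\Omega_n}.$$

Split $\nu_n=\nu_n^a+\nu_n^c$, where $\nu_n^a$ is atomic with $\nu_n^a\{e\}=\min(\nu_n\{e\},\nu_0\{e\})$. By (C3), $\nu_n^a$ converges in total variation to the atomic part of $\nu_0$. Likewise $\nu_n^c$ converges weakly to the continuous part $\nu_0^c$. Define

$$f_{n,t}=\int v_{n,t+e}\,p_0(t,e)\,\nu_n^c(de).$$

**Step 1: the local equations.** Take finitely many sequences $s_{n,i}\in\mathbb T$ with limits $s_i$ in distinct orbits. Assume that each sequence either is constant and equal to some $t_j$, or has its limit in an orbit containing no $t_j$. Let $\mathcal O$ be the union of these orbits. To $t=s_i+a\in\mathcal O$, with $a\in\mathcal A$, attach the point $t^{(n)}=s_{n,i}+a$. By (C3), it lies in $\mathbb T$ for large $n$.

We claim that $v_{n,t^{(n)}}$, $f_{n,t^{(n)}}$ and $\Lambda(t^{(n)}+b\,\cdot)$ satisfy the hypotheses of Lemma 4, with $\Lambda$ interpolated linearly between grid points.

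Apply (6) to $A=[t^{(n)}+bx,t^{(n)}+by)$, with $x,y\in\mathbb T_{\kappa_n}$ in a compact set. Intervals with an endpoint in $A$ have $G(I)\ge c$. The first term on the right of (6) is the sum of three parts:

$$\begin{aligned}\mathrm I&=n\delta\,(\mathbb P_n-P)\frac{1_A(S)-1_A(L)}{G(I)},\\ \mathrm{II}&=n\delta\,(\mathbb P_n-P)\Big[\{1_A(S)-1_A(L)\}\Big\{\frac1{\hat G(I)}-\frac1{G(I)}\Big\}\Big],\\ \mathrm{III}&=-n\delta\int_A\int\frac{u(s)-u(s+e)}{|\hat G(s+e)-\hat G(s)|}\,\nu(de)\,ds.\end{aligned}$$

The form of III uses the translation invariance of $\mu$. Recall that $n\delta^2b=1$.

Part I is a centered sum over a VC class, with summands of order $\delta$. Its variance tends to $m_0(t)(y-x)$. The covariance between two different sites comes from intervals with one endpoint in each window. By (C3), the $\nu_n$-mass of a shrinking punctured neighbourhood of any point tends to zero, and $\nu_n\{e\}\to\nu_0\{e\}$. So the limiting covariance matrix is $\Sigma$. By the Lindeberg central limit theorem for such classes, part I converges to the increments of $B_t^\kappa$, jointly in $t$.

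For part II, write $n\delta=\sqrt n\,b^{-1/2}$. Multiplied by $b^{-1/2}$, the functions involved are bounded by $Cb^{-1/2}$ and have $L_2(P)$ norms $o(1)$. They satisfy the bracketing condition, since the window has probability $O(b)$. Applying (MI) with an arbitrarily small fixed $r$ shows that II is $o_p(1)$, uniformly in $x$ and $y$.

In part III the denominators converge uniformly to $|G_0(t+e)-G_0(t)|$. By Lemma 2,

$$\mathrm{III}=-m_0(t)\int_x^y\Big\{v_{n,t^{(n)}}-\sum_{e:\,t+e\in\mathcal O}p_0(t,e)\nu_0\{e\}\,v_{n,t^{(n)}+e}-f_{n,t^{(n)}}\Big\}+o_p(1).$$

Atoms $e$ with $t+e\notin(0,M)$ drop out by the last assertion of Lemma 2. This gives (a), with the remainders absorbed into the driving processes. Property (c) is Lemma 2.

If $\gamma<\infty$, then (b) is given by the Fenchel conditions and the convergence of the densities. If $\gamma=\infty$, then $G$ increases by at least $cb\gg\delta$ over each nearby cell. Every nearby grid point is then an atom of $\hat G$ with probability tending to one, so $\Lambda=0$ there. This proves the claim.

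**Step 2: the field vanishes.** Fix $r$, and define

$$\Theta(t)=\lim_{x\downarrow0}\ \limsup_{n\to\infty}\ \sup_{s\in\mathbb T,\,|s-t|<x}|f_{n,s}|_r,\qquad \Xi=\sum_{j\ge0}\Pi_a^j(\Theta+Cr^{-1/2}),$$

with $C$ as in Lemma 3. The function $\Theta$ is bounded and upper semicontinuous, and it vanishes outside $(0,M)$.

Let $s_{n,i}\to s_i$ for $i=1,\dots,k$. Assume that no difference $s_i-s_{i'}$ with $i\ne i'$, and no difference $s_i-t_j$, belongs to $\mathcal A$. Let $a_{n,i}\to a_i$ be weights in $[0,C]$. Then

$$\limsup_{n\to\infty}\Big|\frac1k\sum_ia_{n,i}v_{n,s_{n,i}}\Big|_r\le C\sqrt{r/k}+\frac1k\sum_ia_i\,\Xi(s_i).\tag{19}$$

Indeed, terms with $s_i\notin(0,M)$ vanish by Lemma 2. For the others, Step 1 and Lemma 4 give a subsequential limit $v$, which is a solution with $|f_t|_r\le\Theta(t)$. Couple it to the reference solution $v'$ so that the Brownian motions agree. Lemma 3 gives $|v_{s_i}-v'_{s_i}|_r\le\Xi(s_i)$. By (P2) the $v'_{s_i}$ are independent and centered, which gives the term $C\sqrt{r/k}$.

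Now fix $t$, and choose $s_n\to t$ with $|f_{n,s_n}|_r\to\Theta(t)$ along a subsequence. If $\nu_0^c=0$, then $\Theta=0$. Otherwise draw $e_{n,1},\dots,e_{n,k}$ independently from the normalized measure $\nu_n^c$, independently of the data. By Skorohod's theorem we may assume that they converge almost surely to independent draws $e_i$ from the normalized $\nu_0^c$.

The function $f_{n,s_n}$ is the expectation, over these draws, of

$$\frac{\nu_n^c(\mathbb R)}k\sum_ip_0(s_n,e_{n,i})\,v_{n,s_n+e_{n,i}}.$$

Since $\nu_0^c$ has no atoms and $\mathcal A$ is countable, the points $t+e_i$ almost surely satisfy the conditions of (19). By Jensen's inequality and the reverse Fatou lemma,

$$\Theta(t)\le C\sqrt{r/k}+\Pi_c\Xi(t).$$

Letting $k\to\infty$ gives $\Theta\le\Pi_c\Xi$. Therefore

$$\Xi=\Theta+Cr^{-1/2}+\Pi_a\Xi\le\Pi_0\Xi+Cr^{-1/2}.$$

By (11), $\Theta\le\Xi\le Cr^{-1/2}$. As $\Theta$ increases with $r$, it is zero.

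Apply Step 1 to the orbits of the $t_j$. Every subsequential limit is now a solution with zero field. By Lemma 3 it is the reference solution. Hence $U_n(\lambda)\to U(\lambda)$ in distribution, jointly for all nonzero rational $\lambda$.

**Step 3: $U(\lambda)\to\pm\infty$ as $\lambda\to\pm\infty$.** In this step $\hat G$ is the untilted MLE. Fix $R>0$ and put $\psi(y)=(2R\delta-|y-\hat G(t_1)|)^+$. With probability tending to one, $\hat G+x\psi(\hat G)$ is a distribution function for all $|x|\le1$. Hence $\sum_i\psi(\hat G)(I_i)/\hat G(I_i)=0$.

By Lemma 2 and monotonicity, $\psi(\hat G)$ vanishes outside an interval of length $O_p(b)$ around $t_1$. So the sum has $O_p(nb)$ nonzero terms, each of order $\delta$. From $\log(1+y)\ge y-y^2$ for $|y|\le1/2$, we get

$$\ell_n\{\hat G\pm\psi(\hat G)/2\}\ge\ell_n(\hat G)-O_p(1).$$

These two perturbations change $T$ by $\pm\alpha_1R\delta$. Therefore, for $\lambda>0$,

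$$\lambda U_n(\lambda)\ge Q_n(\lambda)-Q_n(0)\ge\lambda\{U_n(0)+|\alpha_1|R\}-O_p(1),$$

where the $O_p(1)$ term does not depend on $\lambda$. Since $U_n(0)=O_p(1)$ and $R$ is arbitrary, the monotone limit $U$ tends to $\infty$ almost surely. Negative $\lambda$ are treated in the same way.

**Step 4: conclusion.** Under an almost sure representation, the monotone functions $U_n$ converge at all nonzero rationals. By Step 3, the integrals in (5) extend over a bounded range. Hence

$$(\Gamma_n^+,\Gamma_n^-)\to\Big(\int_{-\infty}^0U^+\,d\lambda,\ \int_0^\infty U^-\,d\lambda\Big)$$

in distribution, and so $Z_n$ converges to a limit $Z$.

The representation (5) also holds for problem (18), whose functions $U$ have the same limit. So $Z$ is also the limit of the signed roots of these Gaussian problems. By (P1) and Lemma 1, $Z$ is symmetric and $\Pr(Z>z)\le1-\Phi(z)$ for all $z\ge0$. By continuity of $\Phi$, also $\Pr(Z\ge z)\le1-\Phi(z)$ for $z>0$. The portmanteau theorem gives Theorem 1.

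If $\zeta=\infty$, problem (18) is unconstrained and its signed root is standard normal. This proves Theorem 2(i).

Under the conditions of (ii), $\kappa=0$, $\gamma=1$ and $\Pi_av(t)=0$. The equations at $t$ then involve only the two constants $g_0(t)$ and $m_0(t)$. Rescale $x$ by $a$, $v$ by $g_0(t)a$, and $\lambda$ by $1/\{g_0(t)a\}$, where $m_0(t)g_0(t)^2a^3=1$. This makes both constants equal to one and leaves the integrals in (5) unchanged. So the law of $Z$ is the same for all models covered by (ii).

One of these models has exact onset times and $E\equiv M$. It is the current status model with inspection times uniform on $[0,M]$ (Groeneboom and Jongbloed, 2025, Section 2.1). There $Z^2$ has law $\mathbb D$ by the theorem of Banerjee and Wellner. ∎

### 7.5 Proof of Theorem 3

If $y\in\mathcal I_n(z)$, then $Q_n(\pm1)\ge Q_n(0)-z^2/2\pm\{y-T(G_n)\}/\delta$. By convexity,

$$|y-T(G_n)|/\delta\le z^2/2+\max\{|U_n(1)|,|U_n(-1)|\},$$

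which is $O_p(1)$ by Lemma 2.

For the converse, suppose the length is $o_p(\delta)$. It is then $o_p(\eta_n\delta)$ for some $\eta_n\to0$. Let $\psi$ be smooth, compactly supported and equal to one on $[-1,1]$, and put

$$G_{0n}=G_0+\eta_n\delta\,\psi\{(\cdot-t_1)/b\}.$$

This sequence satisfies (C3), and it changes the target by $\alpha_1\eta_n\delta$. The chi-square distance between the two laws of one observation is $O(\eta_n^2\delta^2b)=o(1/n)$. So the laws of the two samples merge in total variation. Under $G_0$, the interval then contains both targets with probability bounded away from zero. This contradicts the assumption on its length. ∎

### 7.6 Proof of Theorem 4

Here $b=\delta=n^{-1/3}$ and $G=G_0$. Write $f=f_n$ and normalize so that $\operatorname{TV}(f)=1$. Put $\eta'=\eta/5$.

**The score function.** Let $\Pi^*\psi(s)=\int\psi(s+e)p(s+e,-e)\,\nu(de)$ be the adjoint of $\Pi$. By (11), its $j$th power has norm at most $Cq^j$ on finite measures. Since $p$ is Lipschitz, the derivative of $\Pi^*\psi$ is $\Pi^*(d\psi)$ plus a function with $L_1$ norm at most $C\|\psi\|_1$. It follows that $(\Pi^*)^jf$ has total variation at most $C(1+j)q^j$. So $\psi=\sum_{j\ge0}(\Pi^*)^jf$ has bounded total variation, uniformly in $n$.

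Put $\phi=\psi/m=w\chi$. Then $\operatorname{TV}(\chi)\le C$, and $m(\phi-\Pi\phi)=f$ on $(0,M)$. The function $\theta(I)=\phi(I)/G(I)$ is uniformly bounded and satisfies $P\theta=0$. For every bounded $k$ vanishing outside $(0,M)$,

$$\int\theta(I)k(I)\,d\mu=\int kf\,ds.\tag{20}$$

Define $\sigma_n$ by $n\sigma_n^2=P\theta^2=\int\phi f\,ds$. Take $k=f/m$ in (20). The Cauchy–Schwarz inequality, together with $\int k(I)^2/G(I)\,d\mu\le2\int mk^2\,ds$, gives $n\sigma_n^2\ge\frac12\int f^2/m\,ds$. By (9),

$$\sigma_n\ge c\,n^{\eta/2}\delta^2.$$

The Lindeberg theorem now shows that $\xi_n=\mathbb P_n\theta/\sigma_n$ is asymptotically standard normal.

**The tilted MLE.** Partition $[0,M]$ into cells of length at most $n^{-2}$. Let $\rho'$ put the mass $\int f\,ds$ of each cell at its midpoint. Integrals of functions of bounded variation against $\rho'$ and against $f\,ds$ differ by $O(n^{-2})$, which is negligible below.

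Let $\hat G$ be the tilted MLE for $\rho=\lambda\delta\rho'/\sigma_n$, and put $\hat w=\hat G(1-\hat G)$. Lemma 2 applies, since $\delta^2/\sigma_n\to0$. Lemma 2 and (12) hold for all moments, so we can take union bounds over polynomially fine grids. With probability tending to one, $\sup|u|\le n^{\eta'}\delta$ and

$$D_S(A)\le n^{\eta'}\big\{\sqrt{P(S\in A)/n}+1/n\big\}$$

for all intervals $A$, and likewise for $D_L$. We claim that on this event

$$\sup_y\hat w(y)\Lambda(y)\le Cn^{2\eta'}.\tag{21}$$

Let $a=\hat G(y)\in(0,1)$, and write $\hat w=a(1-a)$. Suppose $G(y)\le a$. Let $x$ be the last atom of $\hat G$ not exceeding $y$, and let $A=[x,y)$ have length $\xi\delta$. On $A$ we have

$$u(s)=a-G(s)\ge c\hat w\,(y-s).$$

This is clear if $u(s)\ge\hat w/2$. Otherwise $w\ge\hat w/2$ on $[s,y]$, and we use $g\ge cw$.

We have $\Lambda(x)=0$, and $A$ has length $o(1)$. So the computation leading to (15) applies to (6), and gives

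$$\hat w\Lambda(y)\le-c\hat w\xi^2+Cn^{\eta'}\hat w(1+\xi)+Cn\delta\{(1-a)D_S(A)+aD_L(A)\}.$$

On $A$ we have $G\le a$ and $1-G\le1-a+n^{\eta'}\delta$, and also $\xi\delta\le M$. Hence the last term is at most $Cn^{\eta'}\sqrt{\hat w\xi}+Cn^{2\eta'}$. Maximizing over $\xi$ gives (21). If $G(y)>a$, use the first atom to the right of $y$ instead.

**The score equation.** Put $\hat\theta(I)=(\hat w\chi)(I)/\hat G(I)$. We read this as $\{1-\hat G(S)\}\chi(S)$ if $L\le0$, and as $-\hat G(L)\chi(L)$ if $S\ge M$. All other intervals have $G(I)\ge c_0$. So $\hat\theta$ is a Lipschitz function of $(\hat G(L),\hat G(S))$, and $|\hat\theta-\theta|\le C\sup|u|$.

Integrate $J$ against $d(\hat w\chi)$. Since $\Lambda$ vanishes at the atoms of $\hat G$, we get from (21)

$$\mathbb P_n\hat\theta+\frac\lambda{n\sigma_n}\int\hat w\chi\,d\rho'=-\delta^2\int\hat w\Lambda\,d\chi=O_p(n^{2\eta'}\delta^2).$$

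The second term on the left is $\lambda\sigma_n\{1+o_p(1)\}$, because $\sup|u|/(n\sigma_n^2)\to0$. By (MI), $(\mathbb P_n-P)(\hat\theta-\theta)=O_p(n^{\eta'}\delta^2)$. Since $\int\hat\theta(I)\hat G(I)\,d\mu=0$, relation (20) gives

$$P\hat\theta=-\int\hat\theta(I)u(I)\,d\mu=-\int uf\,ds+O_p(n^{2\eta'}\delta^2).$$

All these remainders are $o_p(\sigma_n)$. Hence, for each fixed $\lambda$,

$$\sigma_n^{-1}\int u\,d\rho'=\xi_n+\lambda+o_p(1).$$

The left side is the function $U_n$ of Section 2, for the scale $\sigma_n$. By monotonicity the expansion is locally uniform in $\lambda$. Integrating it gives

$$Q_n(\lambda)-Q_n(0)=\lambda\xi_n+\lambda^2/2+o_p(1).$$

This is unaffected by replacing $\rho'$ with $f\,ds$. Convexity and (4) now yield $Z_n=\xi_n+o_p(1)$. ∎

## References

Backer, J. A., Klinkenberg, D. and Wallinga, J. (2020). Incubation period of 2019 novel coronavirus (2019-nCoV) infections among travellers from Wuhan, China, 20–28 January 2020. *Euro Surveill.* 25.

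Banerjee, M. (2007). Likelihood based inference for monotone response models. *Ann. Statist.* 35, 931–956.

Banerjee, M. and Wellner, J. A. (2001). Likelihood ratio tests for monotone functions. *Ann. Statist.* 29, 1699–1731.

Batlle, P., Patil, P., Stanley, M., Owhadi, H. and Kuusela, M. (2023). Optimization-based frequentist confidence intervals for functionals in constrained inverse problems: resolving the Burrus conjecture. arXiv:2310.02461.

Borell, C. (1975). The Brunn–Minkowski inequality in Gauss space. *Invent. Math.* 30, 207–216.

Geskus, R. B. and Groeneboom, P. (1997). Asymptotically optimal estimation of smooth functionals for interval censoring, part 2. *Stat. Neerl.* 51, 201–219.

Groeneboom, P. (2021). Estimation of the incubation time distribution for COVID-19. *Stat. Neerl.* 75, 161–179. arXiv:2009.12649.

Groeneboom, P. (2024a). Nonparametric estimation of the incubation time distribution. *Electron. J. Stat.* 18. arXiv:2205.04399.

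Groeneboom, P. (2024b). Estimation of the incubation time distribution in the singly and doubly interval censored model. *Stat. Neerl.* 78. arXiv:2310.04225.

Groeneboom, P. and Jongbloed, G. (2015). Nonparametric confidence intervals for monotone functions. *Ann. Statist.* 43, 2019–2054.

Groeneboom, P. and Jongbloed, G. (2025). Nonparametric estimation in uniform deconvolution and interval censoring. arXiv:2504.14555.

Groeneboom, P., Maathuis, M. H. and Wellner, J. A. (2008). Current status data with competing risks: limiting distribution of the MLE. *Ann. Statist.* 36, 1064–1089.

Kuchibhotla, A. K., Balakrishnan, S. and Wasserman, L. (2024). The HulC: confidence regions from convex hulls. *J. R. Stat. Soc. B* 86. arXiv:2105.14577.

Murphy, S. A. and van der Vaart, A. W. (1997). Semiparametric likelihood ratio inference. *Ann. Statist.* 25, 1471–1509.

Sen, B. and Banerjee, M. (2007). A pseudolikelihood method for analyzing interval censored data. *Biometrika* 94, 71–86.

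Tang, R., Banerjee, M. and Kosorok, M. R. (2012). Likelihood based inference for current status data on a grid: a boundary phenomenon and an adaptive inference procedure. *Ann. Statist.* 40, 45–72.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes.* Springer, New York.
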